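# A SHORT PROOF OF STRONG CONSISTENCY IN JUMP SURFACE ESTIMATION

Claude

*Autonomous unpublished manuscript*

SUMMARY. We give a short, self-contained proof of the main theorem of Qiu (1997), the uniform a.s. consistency of rotational difference kernel estimators of the location and absolute magnitude of a jump along a $C^2$ curve. We keep his design assumption and Lipschitz kernels, and the i.i.d. errors need only mean zero and finite variance. The proof writes the kernel difference as the jump times a difference of two probabilities. The theorem is false exactly as printed, so we state the window conditions that the original argument uses tacitly and show by examples that they cannot be omitted. The sign of the jump is also recovered, under one more condition on the kernels and one on the window sizes.

*Key words and phrases.* Jump location curve; rotated kernels; strong consistency; self-normalized sums.

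## 1. Introduction

The outline of an object in a noisy image is a curve across which a regression surface jumps. A natural way to find it is to compare local averages on the two sides of a short segment, and to move and turn the segment until the averages differ most.

In one dimension, differences of one-sided kernel smoothers were studied by Qiu, Asano and Li (1991), Müller (1992) and Wu and Chu (1993). Müller and Song (1994) used kernel differences in several dimensions. Qiu (1997) introduced the rotational difference kernel estimator (RDKE), and its strong consistency is his Theorem 2.2. Garlipp and Müller (2007) corrected the method and extended it to M-kernel estimators. Bengs, Eulert and Holzmann (2019) obtained consistency and confidence sets through M-estimation theory. Other detectors were analysed by Qiu (2002) and by Henneuse (2024), whose short argument concerns histogram differences with Gaussian errors on a regular grid. Here we return to the original estimator, with irregular designs and only two moments.

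The observations are

$$Z_i=f(z_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad f(x,y)=g(x,y)+C(x)I_{y>\phi(x)}. \tag{1.1}$$

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ is an i.i.d. sequence with mean zero and variance $\sigma^2<\infty$. The design points $z_i$ are nonrandom, may change with $n$, and satisfy Qiu's assumption:

**(A)** The square $[0,1]^2$ has a partition into cells $\Delta_i\ni z_i$ which, uniformly in $i$, have diameter $O(n^{-1/2})$ and area $1/n+O(n^{-1-\lambda})$, for some $\lambda>0$.

The kernels $K_1,K_2$ are Lipschitz probability densities on $R^2$. They vanish outside $[-\frac12,\frac12]\times[-1,0]$ and $[-\frac12,\frac12]\times[0,1]$, respectively. Let $h=h_n$ and $p=p_n$ be the window sizes, let $R_\theta$ be rotation through $\theta$, and put $H=\mathrm{diag}(h,p)$ and $A_\theta=HR_\theta$. For $z=(x,y)$, Qiu's statistic is

$$M_n(\theta,z)=\frac1{nhp}\sum_{i=1}^n Z_i\,(K_2-K_1)\big(A_\theta^{-1}(z_i-z)\big). \tag{1.2}$$

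Given $x$ and a margin $b_n$, let $(\hat\theta(x),\hat\phi(x))$ be any maximizer of $|M_n(\theta,x,y)|$ over $|\theta|\le\pi/2$ and $b_n\le y\le1-b_n$. Write $\hat M(x)$ for the value of $M_n$ there. The RDKEs are $\hat\phi$ and $|\hat M|$. We use three conditions on the windows.

**(W1)** $\displaystyle \rho_n:=h+p+\frac1{n^\lambda hp}+\frac{\sqrt{h^2+p^2}}{\sqrt n\,h^2p^2}\to0$.

**(W2)** $h^2=o(p)$.

**(W3)** $b_n\to0$ and $\liminf b_n/p\ge\sqrt5/2$.

REMARK 1.1. Qiu assumes $\rho_n=o(B_n)$, where $B_n=\beta_nn^{-\nu}\log n$ is his rate of convergence, $\nu>0$ and $\beta_n\to\infty$. This gives (W1) as soon as $B_n$ is bounded. We do not need his other two conditions on $h$ and $p$. His margin is $b_n=\sqrt{h^2/4+p^2}$, and his proof takes for granted that $b_n^3/(hp)\to0$, which implies (W2). It also takes for granted that the windows stay in the square, which is the purpose of (W3). With his margin and $h=p$, both (W2) and (W3) follow from (W1).

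Our proof is simpler than the original in three respects.

First, a single approximation serves for every bounded $f$, with or without a jump: a kernel smoother is nearly the mean of $f$ at a randomly chosen design point. We therefore do not split windows along the curve, modify observations or estimate areas.

Second, this makes $M_n$ equal, up to $o(1)$, to $C(x)$ times a difference of two probabilities. The upper bound on the maximum is then immediate. For that step Qiu refers to the argument of Qiu, Asano and Li (1991).

Third, the errors are not truncated. One elementary inequality and the strong law of large numbers replace the truncation, its two remainder estimates and the exponential bound taken from Cheng and Lin (1981).

Several ingredients are borrowed. Integrating a kernel over design cells is the idea of Gasser and Müller (1979). The inequality is a variant of Lemma 2.1 of Bercu and Touati (2008) on self-normalized sums. The use of a grid, and the comparison of a tangent window with distant ones, are already in Qiu (1997).

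Two qualifications remain. Qiu states his conclusion for $\hat M-C$, although his estimator is $|\hat M|$ and his proof takes $C>0$. The signed statement can fail even when $C>0$ and $h=p$, so we prove it separately, under extra conditions. Also, Garlipp and Müller (2007) already observed that the original needs repair, and we claim no priority for the defects shown in Section 4.

The whole proof of consistency consists of the proof of Theorem 2.2 and the Appendix.

## 2. Strong Consistency When the Curve Is a Graph

Let $U$ be an auxiliary random vector with density $K$. For given $(\theta,z)$, let $X$ be the design point of the cell containing $z+A_\theta U$. If $z+A_\theta U$ is outside the square, put $X=z+A_\theta U$ and $f(X)=0$. In either case,

$$X=z+A_\theta U+O(n^{-1/2}). \tag{2.1}$$

Probabilities and expectations involving $X$ refer to $U$ alone. Put $L=\sqrt{h^{-2}+p^{-2}}$. The last term of $\rho_n$ equals $L/(\sqrt n\,hp)$, so (W1) implies $n^{-1/2}=o(\min(h,p))$.

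The following approximation is proved in the Appendix.

THEOREM 2.1. *Assume (A) and (W1). Let $K$ be a compactly supported Lipschitz probability density on $R^2$, and let the regression function $f$ be any bounded function. Then a.s., uniformly in $|\theta|\le\pi/2$ and $z\in[0,1]^2$,*

$$\frac1{nhp}\sum_{i=1}^nZ_iK\big(A_\theta^{-1}(z_i-z)\big)=Ef(X)+O(\delta_n),$$

*where*

$$\delta_n=\frac1{hp}\Big(\frac1{n^\lambda}+\frac{L+\log n}{\sqrt n}\Big)=O(\rho_n).$$

REMARK 2.1. For Lipschitz $f$, (2.1) gives $Ef(X)=f(z)+O(h+p)$ on compact subsets of the open square. Under (W1) this recovers Theorem 2.1 of Qiu (1997), including its rate.

We come to the main theorem. Write $\|\cdot\|_{[a,b]}$ for the supremum norm on $[a,b]$.

THEOREM 2.2. *In model (1.1), let $g$ and $C$ be continuous, with $C$ nowhere zero, and let $\phi$ be twice continuously differentiable on $[0,1]$, with $0<\phi<1$. Let the kernels be as in Section 1, and assume (A) and (W1)–(W3). Then for $0<a\le b<1$,*

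$$\|\hat\phi-\phi\|_{[a,b]}=O(h+p)\qquad\text{and}\qquad\big\|\,|\hat M|-|C|\,\big\|_{[a,b]}\to0,\qquad a.s.$$

PROOF. Fix an outcome for which Theorem 2.1 holds for both kernels. For $j=1,2$, let $U_j=(u_j,v_j)$ have density $K_j$, and let $X_j$ be the corresponding point $X$. With probability one, $v_1<0<v_2$ and $|U_j|<\sqrt5/2$. All estimates below are uniform in $x\in[a,b]$, in admissible $\theta$ and $y$, and in the value of $U_j$.

Put $\psi(x,y)=y-\phi(x)$ and

$$J_n(\theta,z)=P\big(\psi(X_2)>0\big)-P\big(\psi(X_1)>0\big).$$

For large $n$, $X_j$ leaves the square with probability at most $P(|U_j|>b_n/p)$, which tends to zero by (W3). Inside the square, (2.1) and uniform continuity give $f(X_j)=g(z)+C(x)I_{\psi(X_j)>0}+o(1)$. Hence, by Theorem 2.1,

$$M_n(\theta,z)=C(x)J_n(\theta,z)+o(1),\qquad |J_n|\le1. \tag{2.2}$$

Let $\alpha=\alpha_n(x)=\arctan(h\phi'(x)/p)$. By (2.1) and Taylor's formula,

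$$\psi(X_j)=\psi(z)+\frac p{\cos\alpha}\big[u_j\sin(\theta-\alpha)+v_j\cos(\theta-\alpha)\big]+O(h^2+n^{-1/2}). \tag{2.3}$$

The remainder is $o(p)$ by (W1) and (W2). Choose $\theta=\alpha$ and $y=\phi(x)$, which is admissible for large $n$. Then $\psi(X_j)$ has the sign of $v_j+o(1)$, so $J_n\to1$. Thus the bound in (2.2) is attained in the limit, and

$$|\hat M(x)|=|C(x)|+o(1).$$

Since $\min|C|>0$, it follows from (2.2) that $|J_n|\to1$ at the maximizer. On the other hand, (2.1) gives $|\psi(X_j)-\psi(z)|\le c(h+p)$ for a constant $c$. So $J_n=0$ whenever $|\psi(z)|>c(h+p)$. Therefore $|\hat\phi(x)-\phi(x)|\le c(h+p)$ on $[a,b]$ for all large $n$. ∎

REMARK 2.2. Qiu's margin and his geometric argument fit a rigidly rotated $h\times p$ rectangle, that is, $A_\theta=R_\theta H$. This differs from his formula (1.2) when $h\ne p$. (As we recall it, the order of scaling and rotation is also addressed in the correction by Garlipp and Müller, 2007.) For the rigid version, Theorem 2.2 holds with Qiu's margin under (W1) and (W2) alone. The Appendix is unchanged, and the windows stay in the square because $|A_\theta U_j|\le b_n$. In place of (2.3), use $\psi(X_j)=pv_j/\cos\theta+o(p)$ at $y=\phi(x)$ and $\theta=\arctan\phi'(x)$.

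Formulas (2.2) and (2.3) also determine the sign and the angle. Say that a line *separates* two sets if they lie in opposite closed half-planes bounded by it.

THEOREM 2.3. *In addition to the conditions of Theorem 2.2, suppose that $h=O(p)$ and that only the horizontal axis separates the supports of $K_1$ and $K_2$. (The latter holds if the kernels are positive inside their rectangles.) Then*

$$\|\hat M-C\|_{[a,b]}\to0\qquad\text{and}\qquad\|\hat\theta-\alpha_n\|_{[a,b]}\to0,\qquad a.s.$$

PROOF. Keep the same outcome, and take any points $x_n\in[a,b]$. By the preceding proof and $h=O(p)$, every subsequence has a further subsequence along which

$$\hat\theta(x_n)\to\theta,\qquad \alpha_n(x_n)\to\alpha,\qquad \frac{\hat\phi(x_n)-\phi(x_n)}p\to c,\qquad J_n\to s.$$

Here $J_n$ is evaluated at the maximizer, $|\alpha|<\pi/2$, $c$ is finite and $s=\pm1$. By (2.2), it suffices to show that $\theta=\alpha$ and $s=1$.

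By (2.3), $\psi(X_j)/p\to q(U_j)$, where

$$q(u,v)=c+\frac{u\sin(\theta-\alpha)+v\cos(\theta-\alpha)}{\cos\alpha}.$$

One of the two probabilities in $J_n$ tends to 1 and the other to 0. Hence $sq\ge0$ on the support of $K_2$ and $sq\le0$ on that of $K_1$. The line $q=0$ must therefore be the horizontal axis, so $c=0$ and $\sin(\theta-\alpha)=0$. Since $|\theta-\alpha|<\pi$, we get $\theta=\alpha$. Then $q=v/\cos\alpha$, and so $s=1$. ∎

## 3. Curves That Are Not Graphs

The same reasoning gives a version of Theorem 3.1 of Qiu (1997). Our regularity assumptions here are stronger than his: the curve is a regular level set, and $C$ is Lipschitz.

Replace the square in (A) by a compact set $\Omega$, which changes nothing in the Appendix. Let $\psi\in C^2(R^2)$ and $D=\{\psi=0\}$. Let $\Omega_n$ consist of the points $z\in\Omega$ whose windows $z+A_\theta([-\frac12,\frac12]\times[-1,1])$ all lie in $\Omega$. For a threshold $B_n$, define

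$$\bar D=\Big\{z\in\Omega_n:\max_{|\theta|\le\pi/2}|M_n(\theta,z)|\ge B_n\Big\}.$$

THEOREM 3.1. *Let $f=g+CI_{\psi>0}$, with $g$ and $C$ Lipschitz on $\Omega$, and suppose that neither $C$ nor $\nabla\psi$ vanishes on $D\cap\Omega$. Assume (A), $B_n\to0$, $\rho_n=o(B_n)$ and $(h+p)^2=o(\min(h,p))$. Then a.s., for all large $n$,*

$$D\cap\Omega_n\subset\bar D\subset\{z:\mathrm{dist}(z,D)\le2(h+p)\}.$$

*In particular, if $D$ is nonempty and lies in the interior of $\Omega$, the Hausdorff distance between $\bar D$ and $D$ is a.s. $o(B_n)$.*

PROOF. For large $n$ we have $|X_j-z|\le2(h+p)$. So Theorem 2.1 gives $M_n=C(z)J_n+O(\rho_n)$ on $\Omega_n$. If $\mathrm{dist}(z,D)>2(h+p)$, then $J_n=0$ for all $\theta$, and the second inclusion follows.

For $z\in D\cap\Omega_n$, choose $\theta$ so that $A_\theta^T\nabla\psi(z)=R_{-\theta}H\nabla\psi(z)$ has the form $(0,s)$. Then $|s|\ge\min(h,p)|\nabla\psi(z)|$, and Taylor's formula gives $\psi(X_j)=s(v_j+o(1))$ uniformly. Thus $|J_n|\to1$, and $|M_n|=|C(z)|+o(1)$ eventually exceeds $B_n$. This proves the first inclusion.

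Finally, if $D$ is interior to $\Omega$, it is compact and is eventually contained in $\Omega_n$. ∎

## 4. Some Examples

These examples explain where Theorem 2.2 departs from the printed statement. No proof above depends on them. All of them use (1.2) with Qiu's margin. In Examples 4.2 and 4.3, the kernels are positive inside their rectangles.

EXAMPLE 4.1 (*$\beta_n$ cannot be arbitrary*). Qiu's three conditions on the window sizes hold for $h=p=n^{-2}$ and $\beta_n=e^n$. The values of $x$ for which some window contains a design point have measure $O(1/n)$. So if $a<b$, then $\hat M$ vanishes somewhere in $[a,b]$ for all large $n$.

EXAMPLE 4.2 (*(W2) is necessary*). Suppose that (W1) and (W3) hold, but $p/h^2$ is bounded along a subsequence. Take $g=0$, $C=1$ and $\phi(x)=\frac12+(x-\frac12)^2$, and suppose that $|\hat M(\frac12)|\to1$. Formula (2.2) did not use (W2), so $|J_n|\to1$ at the maximizer. Along the subsequence, $\psi(X_j)=\psi(z)+O(h^2)$ at $x=\frac12$, so $\psi(z)/h^2$ is bounded at the maximizer. Along a further subsequence, $\psi(X_j)/h^2\to q(U_j)$, where

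$$q(u,v)=c+\gamma(u\sin\theta+v\cos\theta)-(u\cos\theta-v\sin\theta)^2.$$

As in Theorem 2.3, $q\ge0$ on one rectangle and $q\le0$ on the other. Hence $q(u,0)\equiv0$, which forces $c=\cos\theta=\gamma=0$. But then $q=-v^2$ is negative inside both rectangles, a contradiction.

EXAMPLE 4.3 (*(W3) is necessary*). Suppose that (W1) holds, but $b_n/p\le r<\sqrt5/2$ along a subsequence. Take $y=b_n$ and $\theta=\arctan\frac12$, so that $R_\theta(-\frac12,-1)=(0,-\sqrt5/2)$. Along the subsequence, $X_2$ stays in the square, while $X_1$ leaves it with probability at least some $\gamma>0$. Let $g=2/\gamma$, $C=1$ and $\phi=\frac12$. Theorem 2.1 gives $M_n\ge2+o(1)$ at this point, whereas $|M_n|\le1+o(1)$ for $\frac14\le y\le\frac34$. Both RDKEs are therefore inconsistent.

Thus, for such kernels and under (W1), Theorem 2.2 covers every choice of window sizes for which Qiu's estimators are consistent throughout his model.

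EXAMPLE 4.4 (*the sign can be wrong*). Let $\lambda=1$ and $h=p=n^{-1/10}$, so that $\delta_n=o(h)$. Let $K_2$ be radially symmetric on the disc with centre $(\frac14,\frac14)$ and radius $\frac1{10}$, and let $K_1(w)=K_2(-w)$. Take $f(x,y)=-x+I_{y>1/2}$. By Theorem 2.1,

$$M_n=J_n-\tfrac h2(\cos\theta-\sin\theta)+o(h)\le1+\tfrac h2+o(h).$$

At $y=\frac12$ and $\theta=-5\pi/12$, the rotated centre of the disc has height $-\sqrt2/8<-\frac1{10}$. So $J_n=-1$ there for large $n$, and $M_n=-1-\frac{\sqrt6}4h+o(h)$. Since $\sqrt6/4>\frac12$, the maximum of $|M_n|$ occurs at a negative value. Hence $\hat M\to-1$, although $C=1$.

## Appendix

LEMMA 1. *If $\xi_1,\dots,\xi_n$ are independent, with mean zero and finite variance, then*

$$E\exp\Big(\sum\xi_i-\sum\xi_i^2\Big)\le\exp\Big(\sum E\xi_i^2\Big).$$

PROOF. For real $s$, we have $e^{s^2-s}\ge1-s+s^2>0$ and $(1-s+s^2)(1+s+s^2)=1+s^2+s^4\ge1$. Hence $e^{s-s^2}\le1+s+s^2$. It follows that $Ee^{\xi_i-\xi_i^2}\le1+E\xi_i^2\le e^{E\xi_i^2}$. Multiply over $i$. ∎

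PROOF OF THEOREM 2.1. Write $t=(\theta,z)$ and $k_t(w)=K(A_\theta^{-1}(w-z))$. This function is bounded by $\kappa=\max K$. For $z$ and $w$ in the square, it is Lipschitz in $(t,w)$ with constant $O(L)$, because $A_\theta^{-1}$ and its derivative in $\theta$ have norm at most $L$.

The vector $z+A_\theta U$ has density $k_t/(hp)$. So, by (A),

$$Ef(X)=\frac1{hp}\sum_if(z_i)\int_{\Delta_i}k_t=\frac1{nhp}\sum_if(z_i)\big[k_t(z_i)+O(n^{-\lambda}+Ln^{-1/2})\big].$$

Since $f$ is bounded, this is the mean of the smoother up to $O(\delta_n)$.

The random part of the smoother is $S_n(t)/(\sqrt n\,hp)$, where $S_n(t)=n^{-1/2}\sum\varepsilon_ik_t(z_i)$. Put $V_n=n^{-1}\sum\varepsilon_i^2$, which is a.s. bounded by the strong law of large numbers. Apply Lemma 1 to $\xi_i=\pm n^{-1/2}\varepsilon_ik_t(z_i)$, for which $\sum\xi_i^2\le\kappa^2V_n$. Markov's inequality then gives

$$P\big(|S_n(t)|>\kappa^2V_n+3\log n\big)\le2e^{\kappa^2\sigma^2}n^{-3}.$$

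A grid of mesh $n^{-1/2}$ for $t$ has $O(n^{3/2})$ points. By the Borel–Cantelli lemma, the maximum of $|S_n|$ over the grid is a.s. $O(\log n)$. Moving $t$ to the nearest grid point changes $S_n(t)$ by at most $O(L)\,n^{-1}\sum|\varepsilon_i|=O(L\sqrt{V_n})$. Hence $\sup_t|S_n(t)|=O(L+\log n)$ a.s., and the random part is $O(\delta_n)$.

It remains to check that $\delta_n=O(\rho_n)$. The only term of $\delta_n$ absent from $\rho_n$ is $\log n/(\sqrt n\,hp)$. If $L\ge\log n$, it is at most the last term of $\rho_n$. Otherwise $h,p>1/\log n$, and it is at most $n^{-1/2}\log^3n=O(h)$. ∎

## References

BENGS, V., EULERT, M. and HOLZMANN, H. (2019). Asymptotic confidence sets for the jump curve in bivariate regression problems, *J. Multivariate Anal.*, **173**, 291–312.

BERCU, B. and TOUATI, A. (2008). Exponential inequalities for self-normalized martingales with applications, *Ann. Appl. Probab.*, **18**, 1848–1869.

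CHENG, K.F. and LIN, P.E. (1981). Nonparametric estimation of a regression function, *Z. Wahrsch. verw. Gebiete*, **57**, 223–233.

GARLIPP, T. and MÜLLER, C.H. (2007). Robust jump detection in regression surface, *Sankhyā*, **69**, 55–86.

GASSER, T. and MÜLLER, H.G. (1979). Kernel estimation of regression functions, in *Smoothing Techniques for Curve Estimation*, Lecture Notes in Mathematics, **757**, Springer.

HENNEUSE, H. (2024). A geometric approach for multivariate jumps detection, arXiv:2410.03231.

MÜLLER, H.G. (1992). Change-points in nonparametric regression analysis, *Ann. Statist.*, **20**, 737–761.

MÜLLER, H.G. and SONG, K.S. (1994). Maximin estimation of multidimensional boundaries, *J. Multivariate Anal.*, **50**, 265–281.

QIU, P. (1997). Nonparametric estimation of jump surface, *Sankhyā Ser. A*, **59**, 268–294.

QIU, P. (2002). A nonparametric procedure to detect jumps in regression surfaces, *J. Comput. Graph. Statist.*, **11**, 799–822.

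QIU, P., ASANO, C. and LI, X. (1991). Estimation of jump regression functions, *Bull. Inform. Cybernet.*, **24**, 197–212.

WU, J.S. and CHU, C.K. (1993). Kernel-type estimators of jump points and values of a regression function, *Ann. Statist.*, **21**, 1545–1566.
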